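# The Step-Size Threshold for Feasible Updates in Constrained Stochastic Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm CSMOO-1 builds convex surrogates from moving averages and switches to a feasible update when they admit no feasible point. This paper determines which power-law schedules make its limit points stationary, except in one boundary case. Let the averaging weights be $\rho_t\sim rt^{-a}$ and the step sizes $\gamma_t\sim ct^{-b}$, with $1/2<a<1$ and $(1+a)/2<b\le1$. Firstly, suppose $\lim t\gamma_t<a/2$. On smooth problems with a compact convex domain and bounded-variance noise, almost surely every limit point is a Fritz John point or an infeasible stationary point of the constraint violation. Secondly, suppose $\lim t\gamma_t>a/2$. Then there is a planar problem with degenerate constraints and a strictly feasible start on which, with probability arbitrarily close to one, some limit point is strictly feasible and not Fritz John. For $b<1$, the example also disproves the convergence theorem of Liu, Lau and Kananian on which the guarantee for CSMOO-1 rests.

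## 1 Introduction

Expectation constraints are often handled by successive convex approximation. The method averages sampled values and gradients, builds a convex subproblem, and moves toward its solution. Sampling error can make the subproblem infeasible, in which case a *feasible update* minimizes the estimated violation instead. Liu et al. (2019) introduced this scheme. The paper *Constrained Stochastic Multi-Objective Optimization* ([CSMOO]) applies it to Tchebycheff scalarization under the name CSMOO-1. It asserts convergence to Fritz John points without a constraint qualification, and refers to Theorem 1 of Liu et al. for the proof.

We ask how large the step sizes can be if this guarantee is to hold. Within the power-law schedules that [CSMOO] admits, the threshold is $\gamma_t\sim a/(2t)$. The contributions are the following.

- Below the threshold, we prove that almost surely every limit point is Fritz John or an infeasible stationary point. The assumptions are smoothness, a compact convex domain and bounded variance (Theorem 1).
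- Above the threshold, we construct a two-dimensional counterexample that has a segment of degenerate feasible points (Theorem 2). It covers the exponents $(a,b)=(0.6,0.9)$ and $(0.8,0.95)$ that appear in [CSMOO].
- For admissible schedules with $b<1$ and $\gamma_t\le\rho_t$, the original method of Liu et al. fails almost surely on one fixed $C^2$ instance, however small the initial step size (Theorem 3).

**Notations.** We write $s^\pm=\max\{\pm s,0\}$. The projection onto $\mathcal X$ is $\Pi$, and $N_{\mathcal X}$ is the normal cone. A term is $O(t^{-\infty})$ if it is $O(t^{-M})$ for every $M$. The *length* of a time interval is the sum of its step sizes.

## 2 Related Works

### 2.1 Stochastic Successive Convex Approximation

Yang et al. (2016) analyze moving-average surrogates over a known convex set. Liu et al. (2019) allow nonconvex expectation constraints, and theirs is the closest result. They claim that, from a feasible start with small steps, every limit point whose surrogate satisfies Slater's condition is almost surely stationary.

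Later work uses penalties (Ye and Cui, 2020), relaxed subproblems with debiased steps (Choudhary et al., 2023), or recursive momentum under a constraint qualification (Idrees et al., 2024). Our positive result builds on two known ideas. Quadratic constraint surrogates preserve feasibility (Auslender et al., 2010), and averaging errors can be included in a Lyapunov function (Ghadimi et al., 2020).

### 2.2 Counterexamples to Convergence

Smooth examples in which a method fails to converge to a single point are given by Absil et al. (2005), Bolte and Pauwels (2022), and Besançon and Le (2026). The failure shown here is that a limit point is not stationary. This cannot happen for unconstrained smooth stochastic gradient descent under the standard conditions (Bertsekas and Tsitsiklis, 2000). The idea that vanishing perturbations can close a cycle through equilibria comes from the theory of chain recurrence (Benaïm, 1999).

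## 3 Preliminaries

**Problem.** The task is to minimize $f_i(x)=\mathbb E f_i(x,\xi)$, $i\le m$, over $x\in\mathcal X$, subject to $g_j(x)=\mathbb E g_j(x,\xi)\le0$, $j\le n$. Fix a positive preference vector $\lambda$ and the ideal point $z$. Tchebycheff scalarization minimizes an auxiliary variable $y$ subject to
$$h_i(x,y)=\lambda_i(f_i(x)-z_i)-y\le0,\qquad h_{m+j}(x,y)=g_j(x)\le0 .$$

**Critical Points.** Let $G=\max_jg_j$. A feasible $x$ is *Fritz John* (FJ) if some $\nu,\mu\ge0$, not both zero, satisfy
$$0\in\sum_i\nu_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)+N_{\mathcal X}(x),\qquad \mu_jg_j(x)=0 .$$
An infeasible $x$ is *infeasible stationary* if $0\in\operatorname{conv}\{\nabla g_j(x):g_j(x)=G(x)\}+N_{\mathcal X}(x)$. Points of either kind are *critical*. They form a closed set.

**The Algorithm CSMOO-1.** We consider the version with full gradient samples. Every value and gradient of $f_i$ and $g_j$ is estimated by
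$$\hat\varphi_t=(1-\rho_t)\hat\varphi_{t-1}+\rho_t\varphi(x_t,\xi_t),\qquad\hat\varphi_{-1}=0 .$$
This gives estimates $\hat h_i,\hat\nabla h_i$ at $(x_t,y_t)$ and surrogates
$$\bar h_i(d)=\hat h_i+\hat\nabla h_i^\top d+\tfrac{\tau_i}2\|d\|^2,\qquad d=(d_x,d_y),\quad x_t+d_x\in\mathcal X .$$
All curvatures $\tau_0,\dots,\tau_{m+n}$ lie in an interval $[\underline\tau,\bar\tau]\subset(0,\infty)$. Starting from $y_0=\max_i\lambda_i(f_i(x_0)-z_i)$, iteration $t$ proceeds as follows.

1. If the constraints $\bar h_i(d)\le0$ are feasible, $d_t$ minimizes $d_y+\frac{\tau_0}2\|d\|^2$ under them. Put $\delta_t=0$.
2. Otherwise $d_t$ minimizes $\max_i\bar h_i(d)$, and $\delta_t>0$ is the minimum. This is the feasible update.
3. Set $(x_{t+1},y_{t+1})=(x_t,y_t)+\gamma_td_t$.

## 4 Methodology

**Assumption 1** (Problem and samples). *The set $\mathcal X$ is compact and convex. The functions $f_i,g_j$ and their gradients are $L$-Lipschitz. Given the past, sampled values and gradients are unbiased and have uniformly bounded variance.*

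**Assumption 2** (Schedules). *The sequences $\rho_t,\gamma_t\in(0,1]$ are deterministic. They satisfy $\rho_t\sim rt^{-a}$ and $\gamma_t\sim ct^{-b}$, where $r,c>0$, $1/2<a<1$ and $(1+a)/2<b\le1$.*

These are exactly the exponents allowed by Assumptions 2 and 3 of [CSMOO].

### 4.1 Step Sizes Below the Threshold

The threshold comes from comparing two rates. Without estimation error, a step consumes at most a fraction $\gamma_t$ of a constraint's slack. For $\gamma_t\sim c/t$, the slack therefore shrinks no faster than about $t^{-c}$. The noise in the estimates has order $t^{-a/2}$.

**Theorem 1** (Stationarity). *Under Assumptions 1 and 2, suppose $b=1$ and $c<a/2$. Then, from any $x_0\in\mathcal X$, almost surely every limit point of CSMOO-1 is critical.*

These schedules are slow. Take $f(x)=\epsilon x$ on $[0,1]$ and $g\equiv-1$, without noise. Lemma 1 gives $|d_x|\le\epsilon/\underline\tau$, so moving from $1$ to $1/2$ takes $\exp(\Omega(1/\epsilon))$ iterations.

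### 4.2 Step Sizes Above the Threshold

**Theorem 2** (Failure of stationarity). *Fix $\underline\tau,\bar\tau$, a number $p<1$, and a schedule satisfying Assumption 2 with $\lim t\gamma_t>a/2$. There are an instance on a polygon in $\mathbb R^2$ and a strictly feasible $x_0$ with the following properties.*

1. *Assumption 1 holds, and there is no infeasible stationary point.*
2. *There is one objective, a noise-free quadratic. The constraint samples are $g_j(x)+\xi_t$, where the $\xi_t$ are independent uniform signs.*
3. *With probability at least $p$, CSMOO-1 has a strictly feasible limit point that is not FJ.*

*If $b<1$, one $C^2$ constraint suffices, and only $x_0$ depends on the schedule and on $p$.*

Taking $f_i=f/\lambda_i$ extends the example to any $m$ and any positive $\lambda$.

## 5 Synthetic Problem

**Problem Definition.** Fix a small $\epsilon>0$, and write $x=(u,v)$ and $\bar v=\epsilon v$. In the coordinates $(u,\bar v)$, the domain $\mathcal X$ is the convex polygon with vertices
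$$(3,3),\ (0,7),\ (-8,8),\ (-17,0),\ (-18,-18),\ (1,-38),\ (3,-38).$$
The start is $x_0=(u_0,0)$ with $0<u_0<1$. The functions are
$$f=-\tfrac\epsilon2(u^2+\bar v^2),\qquad g_j=-\Xi_j\big(w(2-u)^2\big)+\epsilon\Big[\psi(u-2)(2-\bar v)-\big((\bar v-1)^+\big)^3\Big].$$

The function $\psi\in C^\infty(\mathbb R)$ vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. It is constant on each interval $[4^{-i},2\cdot4^{-i}]$, $i\ge1$.

The function $w$ is nondecreasing and vanishes on $(-\infty,0]$. It is smooth and positive on $(0,\infty)$ and constant on $[1,\infty)$. It satisfies $w'\le k$ and $w\le\epsilon/k$. The remaining choices depend on $b$.

- **Case $b<1$.** Take $n=k=1$, $\Xi_1(s)=s$, and $w(q)=q/\log\log(1/q)$ for small $q>0$. Then $g_1$ is $C^2$.
- **Case $b=1$.** Take $n$ and $k$ large, $w(q)=kq$ for small $q>0$, and
$$\Xi_j(s)=s\exp\big(\epsilon^3\chi(\epsilon^{-3}\log s+j/n)\big),\qquad\Xi_j(0)=0 .$$
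Here $\chi$ is smooth and 1-periodic, with $|\chi|\le1$ and $-1\le\chi'\le2/n$. Its derivative equals $-1$ on one interval of length $1/n$ and is nonnegative on another. Since $\Xi_j''(s)=O(1/s)$, each $\nabla g_j$ is Lipschitz.

**Results.** The critical points are the origin and the segment $S=\{u=2,\ \bar v\le1\}$, on which $g_j$ and $\nabla g_j$ vanish. Appendix C.2 shows that the iterates settle at neither.

Informally, descent follows the boundary counterclockwise and approaches $S$ from the left. Above the threshold, noise carries the iterate slightly past $S$, and the flat parts of $\psi$ keep it from returning. Once the noise has decayed, feasible updates raise $\bar v$ until the point is feasible. This undoes the progress in $f$, and the descent begins again.

## 6 Conclusions, Further Works, and Limitations

**Conclusions.** Under Assumptions 1 and 2, CSMOO-1 guarantees critical limit points if $\lim t\gamma_t<a/2$ and does not if $\lim t\gamma_t>a/2$.

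**Limitations and Future Works.** The case $\lim t\gamma_t=a/2$ remains open. The examples are not analytic, and they violate the Mangasarian–Fromovitz condition on $S$. For $b=1$, the number of constraints grows as $c$ approaches $a/2$. We make no claim about the block estimators or the penalty method CSMOO-2.

# Appendix

Section A fixes notation, Section B collects lemmas, and Section C proves Theorems 1 and 2. Section D treats the method of Liu et al.

## A Detailed Preliminaries

Let $\tilde\varphi_t=(1-\rho_t)\tilde\varphi_{t-1}+\rho_t\varphi(x_t)$, with $\tilde\varphi_{-1}=\varphi(x_0)$, be the noise-free average. Let $N_t$ be the largest of the errors $\|\hat\varphi_t-\tilde\varphi_t\|$. Define the *lag* by $\ell_0=0$ and
$$\ell_{t+1}=(1-\rho_{t+1}/2)(\ell_t+\gamma_t\|d_t\|).\tag{1}$$
By Minkowski's inequality, $\ell_t$ bounds the root mean square of $\|x_s-x_t\|$ under the averaging weights. Every estimate is therefore within $E_t=N_t+L\ell_t$ of its true value.

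Put
$$H_t=\max_{i\le m}h_i(x_t,y_t),\qquad\Psi_t=\max\{H_t,G(x_t)\},\qquad\kappa_t=\sup_{s\ge t}\gamma_s/\rho_s=O(t^{a-b}).$$
The corresponding maxima of the estimates are $\hat H,\hat G,\hat\Psi$. We drop the index $t$ where it is clear.

## B Important Lemmas

**Lemma 1** (Structure of a step). *There are $\theta,\alpha_i\ge0$ with $\theta\tau_0+\sum_i\alpha_i\tau_i=1$ such that*
$$x_t+d_x=\Pi\Big(x_t-\sum_i\alpha_i\hat\nabla_xh_i\Big),\qquad d_y=\sum_{i\le m}\alpha_i-\theta,\qquad\theta\delta=0 .$$
*Moreover $\bar h_i(d)\le\delta$, with equality if $\alpha_i>0$. For $0\le s\le1/\bar\tau$,*
$$\delta\le\max\{0,\ \hat H-s/2,\ \hat G+\bar\tau s^2/2\}.\tag{2}$$

*Proof.* The first claims are the normalized FJ conditions of the subproblem, with $\theta=0$ in a feasible update. For (2), evaluate the surrogates at $d=(0,s)$. ∎

In particular, $\|d_t\|$ is bounded by a deterministic constant.

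**Lemma 2** (Basic estimates). *We have $\ell_t=O(t^{a-b})$ and $\mathbb EN_t^2=O(t^{-a})$. Almost surely, $E_t\to0$, $\sum\gamma_tE_t<\infty$, $\Psi_t^+$ converges, and $y_t$ is bounded. For large $t$,*
$$h_i(x_{t+1},y_{t+1})\le h_i(x_t,y_t)+\gamma_t\big(\delta_t-\hat h_i-\tfrac{\underline\tau}4\|d_t\|^2+CE_t^2\big),\tag{3}$$
$$\Psi_{t+1}\le(1-\gamma_t)\Psi_t+\gamma_t\big(\Psi_t^++CE_t-\tfrac{\underline\tau}4\|d_t\|^2\big).\tag{4}$$

*Proof.* The bound on $\ell_t$ follows from (1). The conditional mean square of $\hat\varphi_t-\tilde\varphi_t$ is at most $(1-\rho_t)^2\|\hat\varphi_{t-1}-\tilde\varphi_{t-1}\|^2+C\rho_t^2$. This gives the moment bound, and supermartingale convergence gives $N_t\to0$. Summability holds because $2b-a>1$ and $b+a/2>1$.

Smoothness, $\bar h_i(d)\le\delta$ and Young's inequality give (3). Then $\delta\le\Psi^++E$ gives (4). Hence $\Psi_{t+1}^+\le\Psi_t^++C\gamma_tE_t$, so $\Psi_t^+$ converges and $y_t$ is bounded below. If $y_t$ is large, then $\bar h_i(d)<0$ for $i\le m$, so $d_y=-\theta\le0$. Thus $y_t$ is bounded above. ∎

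**Lemma 3** (Noncritical limit points). *Almost surely, if some limit point is not critical, then $\Psi_t^+\to0$, $\sum\gamma_t\|d_t\|^2=\infty$, and some noncritical limit point is strictly feasible.*

*Proof.* Suppose $x_t\to x^*$ and $d_t\to0$ along a subsequence. Pass to a further subsequence on which $y_t$, $\delta_t$ and the multipliers converge. In the limit $\theta=\sum_{i\le m}\alpha_i$, so $\alpha\ne0$. If $\delta=0$, Lemma 1 shows that $x^*$ is FJ. If $\delta>0$, then $\theta=0$ and $x^*$ is infeasible stationary.

Now let $x^*$ be a noncritical limit point. By the above, there are $\eta>0$ and a closed ball around $x^*$, free of critical points, in which $\|d_t\|\ge\eta$ for large $t$. Since $d_t$ is bounded, the run spends infinitely many disjoint intervals of a fixed length in this ball. Hence $\sum\gamma_t\|d_t\|^2=\infty$.

Let $\Psi_\infty=\lim\Psi_t^+$. By (4), each late interval ends with $\Psi_t\le\Psi_\infty-\eta'$ for a fixed $\eta'>0$. This forces $\Psi_\infty=0$, and the endpoints accumulate at a strictly feasible point of the ball. ∎

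**Lemma 4** (Averaging of the noise). *Let $e_t=(1-\rho_t)e_{t-1}+\rho_t\xi_t$, with $e_{-1}=0$ and independent uniform signs $\xi_t$. Put $\sigma_t=\sqrt{r/2}\,t^{-a/2}$. Divide time into windows $I_j=[t_j,t_{j+1})$, where $t_1=1$ and $t_{j+1}=t_j+\lceil t_j^{(a+b)/2}\rceil$. Almost surely:*

1. *$|e_t|\le\sigma_t\log t$ for large $t$;*
2. *the empirical law of $(e_t/\sigma_{t_j})_{t\in I_j}$ converges in the Wasserstein distance $W_1$ to the law of a standard normal $Z$.*

*Proof.* Write $e_t=\sum_s\omega_{s,t}\xi_s$. Its variance is asymptotic to $\sigma_t^2$, and $\max_s\omega_{s,t}=o(\sigma_t)$. Hoeffding's inequality and Borel–Cantelli give the first claim.

Let $\varphi$ be 1-Lipschitz, and let $Y_j$ be its empirical mean over window $j$. Lindeberg's theorem and the variance bound give $\mathbb EY_j\to\mathbb E\varphi(Z)$. Changing $\xi_s$ changes $Y_j$ by at most $2\sum_{t\in I_j}\omega_{s,t}/(|I_j|\sigma_{t_j})$. These inner sums are bounded, and their total over $s$ is at most $|I_j|$. The squared changes therefore add up to $O(t_j^{-(b-a)/2})$.

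McDiarmid's inequality and Borel–Cantelli now give $Y_j\to\mathbb E\varphi(Z)$. Apply this to $|\cdot|$ and to a countable family that determines weak convergence. ∎

## C Detailed Proofs

### C.1 Proof of Theorem 1

Suppose some limit point is not critical. By Lemma 3, $H_t^+\to0$, and $G(x_t)\le-\eta$ infinitely often for some $\eta>0$. We show that $\sum\gamma_t\|d_t\|^2<\infty$, which contradicts that lemma.

**1. Strict feasibility persists.** Consider a late time at which $g_j(x_t)\le0$ and $\tilde g_{j,t}\le0$ for all $j$. Then $\hat G\le N$, and (2) with $s=2\hat H^+$ gives
$$\delta\le N+C\big((H^+)^2+E^2\big).$$
By (3) and Young's inequality,
$$H_{t+1}^+\le(1-0.9\gamma)H^++C\gamma E,\qquad(H_{t+1}^+)^2\le(1-1.5\gamma)(H^+)^2+C\gamma E^2.\tag{5}$$

Fix $j$, and write $g_t=g_j(x_t)$ and $D_t=g_t-\tilde g_{j,t}$. Then $D_{t+1}=(1-\rho_{t+1})(D_t+g_{t+1}-g_t)$. With $U=C_1(N+\ell^2+(H^+)^2)$ for a suitable $C_1$, (3) and (1) yield
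$$\begin{aligned}
g_{t+1}&\le g_t+\gamma\big(-g_t+D_t^++U-\tfrac{\underline\tau}4\|d\|^2\big),\\
D_{t+1}^+&\le(1-\rho_{t+1})D_t^++\gamma(-g_t+D_t^++U),\\
\ell_{t+1}^2&\le(1-\rho_{t+1}/2)\ell_t^2+2\gamma^2\|d\|^2/\rho_{t+1}.
\end{aligned}$$

Choose $\iota\in(0,1/4]$ with $(1+\iota)c<a/2$, and define
$$V_t=g_t+\iota D_t^++\ell_t^2+5C_1(H_t^+)^2 .$$
Since $\gamma_t/\rho_t\to0$, the terms in $D^+$ and $\ell^2$ are absorbed by their own contraction, and the net coefficient of $\|d\|^2$ is negative. The terms in $(H^+)^2$ are absorbed by (5). Thus
$$V_{t+1}\le\big(1-(1+\iota)\gamma_t\big)V_t+C\gamma_tN_t .$$

Let $W_t=\prod_{s<t}(1-(1+\iota)\gamma_s)^{-1}$, with the product starting at a fixed large index. Then $1\le W_t=t^{(1+\iota)c+o(1)}$. As $\mathbb EN_t=O(t^{-a/2})$, almost surely $\sum W_{t+1}\gamma_tN_t<\infty$.

Start at a late time $T$ with $G(x_T)\le-\eta$. For every $j$ we have $V_T\le-\eta/2$ and $\tilde g_{j,T}\le0$. Induction gives
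$$W_tV_t\le-\eta/2+C\sum_{s\ge T}W_{s+1}\gamma_sN_s<0 .$$
So $g_j(x_t)<0$ and $\tilde g_{j,t}\le0$ for all $t\ge T$ and all $j$.

**2. The objective descends.** The projection inequality and complementarity in Lemma 1 give
$$\tfrac12\|d\|^2+\theta d_y\le\hat\Psi^+/\underline\tau .$$
If $d_y\ge0$, then $\|d\|^2\le2\hat\Psi^+/\underline\tau$. If $d_y<0$, use $\theta\le1/\tau_0$. In both cases,
$$y_{t+1}\le y_t-\tfrac{\tau_0}2\gamma_t\|d_t\|^2+C\gamma_t\sqrt{H_t^++E_t}.$$
Because $b=1$, Lemma 2 shows that $\sum\gamma_t\sqrt{E_t}$ and $\sum\gamma_tt^{\zeta}E_t$ are almost surely finite for small $\zeta>0$. Then (5) gives $H_t^+=O(t^{-\zeta})$. The error terms above are therefore summable. Since $y_t$ is bounded, $\sum\gamma_t\|d_t\|^2<\infty$. ∎

### C.2 Proof of Theorem 2

Put $\bar k=(1+3/n)k$. If $b<1$, take $\vartheta=1/2$. If $b=1$, the inequality $c>a/2$ lets us choose $n$, $k$ and $\vartheta\in(0,1)$ with
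$$\frac{(1-\vartheta)k}{2\bar k+\sqrt{\bar\tau}}>\frac a{4c}.\tag{6}$$
Constants $C_*$ depend only on $n,k,\psi,\underline\tau,\bar\tau$. We choose $\epsilon$ small in terms of these and $\vartheta$. Other constants may also depend on $\epsilon$ and the schedule.

Write $\alpha=\alpha_1$, $\beta_j=\alpha_{1+j}$, $\phi=-\hat\partial_uf$ and $\hat A_j=\hat\partial_ug_j$. All gradients have norm at most $C_*\epsilon$, so $\|d_x\|\le1/10$. Define
$$\mathcal Q=\{|u|,|\bar v|\le1\},\qquad\mathcal N=\{x\in\mathcal X:|u-2|\le\tfrac12,\ \bar v\le2\}.$$
From $\mathcal Q$ the projection in Lemma 1 is inactive. From $\mathcal N$ it can act only at the horizontal bottom edge, where it shortens a downward step. In both regions,
$$d_u=\alpha\phi-\sum_j\beta_j\hat A_j .\tag{7}$$

**1. Critical points.** Consecutive vertices $P,P'$ in the list satisfy $P^\top P'>\|P\|^2$. So $f$ has a negative derivative along each edge from $(3,3)$ counterclockwise to $(3,-38)$. Its stationary points on $\mathcal X$ are thus the origin, $(3,0)$ and $(3,-38)$. The last two are infeasible.

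Outside $S$, any point with $G\ge0$ has $u>2$ and $\bar v<2$. There all $g_j$ coincide and have a negative derivative in the feasible direction $+v$. If moreover $G=0$, then $\bar v>1$, and the same holds for $f$. The critical set is therefore $S\cup\{0\}$.

**2. One-way regions.** Let $\mathbf e$ be a signed coordinate vector. Suppose $x_s,\dots,x_t$ lie in $\mathcal Q$, or in $\mathcal N$ if $\mathbf e$ is horizontal. Suppose also that $f$ and all $g_j$ have nonpositive derivatives along $\mathbf e$ at these points. The estimated derivatives at time $i$ are then at most $C_*\epsilon\prod_{l=s}^i(1-\rho_l)$. Since $\sum_{i\ge s}\gamma_i\prod_{l=s}^i(1-\rho_l)\le\kappa_s$,
$$\mathbf e^\top(x_{t+1}-x_s)\ge-C_*\epsilon\kappa_s .\tag{8}$$

Until the first exit time $T_Q$ from $\mathcal Q$, we have $v_t=0$ and $u_t\le u_{t+1}\le2u_t$. Thus $T_Q\ge\log_2(1/u_0)$. If $T_Q=\infty$, the limit is not critical. Otherwise, at each later entry to $\mathcal Q$, one of $|u|,|\bar v|$ is at least $0.9$. For small $u_0$, (8) keeps it above $1/2$ during that visit. So the origin is not a limit point.

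By Lemma 3, it now suffices to exclude $\operatorname{dist}(x_t,S)\to0$. By Egorov's theorem, fix an event of probability at least $p$ on which the conclusions of Lemma 4 hold uniformly. This event does not depend on $u_0$. Suppose a run in it approaches $S$. The estimates below are uniform on the event, and we make $T_Q$ large by making $u_0$ small.

On this event $|H_t|$ is uniformly bounded, by the proof of Lemma 2. At late times before $T_Q$ we have $\hat G<0$. Using (2) with $s$ a small multiple of $\hat H^+$, inequality (3) gives $H_{t+1}^+\le(1-c_0\gamma_t)H_t^++C\gamma_tE_t$ for some $c_0>0$. Together with (4), this shows
$$\sup_{t\ge T_Q}H_t^+\to0\quad\text{as }u_0\to0.\tag{9}$$

**3. Reduction to one coordinate.** Let $T_0$ be the time of final entry into $\mathcal N$. For $t\ge T_0$,
$$\bar v_t\le1,\qquad u_t\le2+C\kappa_t .\tag{10}$$
Indeed, if $\bar v_t>1$, then $\hat\partial_vf<0$, and always $\hat\partial_vg_j\le0$. So $\bar v$ would never decrease again. If $u_t>2$, the run must later cross, leftward, a flat interval of $\psi$ of width at least $(u_t-2)/8$. By (8), that width is $O(\kappa_t)$.

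Put $q_t=2-u_t$, $w_t=w(q_t)$ and $s_t=w_t+\sqrt{\sigma_t}$. By (10), the final entry is through the left side of $\mathcal N$. Fix a small $\eta>0$, chosen after $\epsilon$ and before $u_0$. Let $T$ be the last time with $q_T\ge\eta$.

The length of $[T_0,T]$ is bounded below. So for $t\ge T$, times before $T_0$ have total averaging weight $O(t^{-\infty})$. By (10) and the flatness of $\psi$ at zero, the bracket in $g_j$ also contributes $O(t^{-\infty})$.

Let $B_j(q)=\Xi_j(w(q)^2)$ and $A_j=B_j'$. For $t\ge T$, up to errors $O(t^{-\infty})$,
$$\hat g_j=e_t-\tilde B_j,\qquad\hat A_j=\tilde A_j\ge0,\qquad\hat\partial_vg_j=0,$$
where
$$\tilde B_j^{1/2}=(1\pm\epsilon^3)(w_t\pm k\ell_t),\qquad\tilde A_j=A_j(q_t)+O(\ell_t).$$
For $q\le2\eta$, the construction gives
$$0\le A_j\le2\bar kw,\qquad\max_jA_j\ge2(1-\epsilon^3)ww',\qquad\min_jA_j\le\epsilon w.\tag{11}$$
If $H_t^+\le s_t$ and $\ell_t=o(s_t)$, then (2) and $\bar h_{1+j}(d)\le\delta$ imply
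$$\delta\le C_*(s_t^2+|e_t|),\qquad\|d\|\le C_*\big(s_t+\sqrt{|e_t|}\big).\tag{12}$$

**4. The lag and the slack $H$ are small.** The objective's surrogate constraint gives
$$H_{t+1}\le(1-\gamma)H_t+\gamma\,O(\delta+\ell+\|d\|^2+t^{-\infty}),\tag{13}$$
with equality if $\alpha>0$. If $\alpha=0$, then $d_y\le0$, and $d_u^+$ and $|d_v|$ are $O(t^{-\infty})$. In that case neither $H$ nor $w$ decreases by more than $O(t^{-\infty})$.

Put $\zeta=(b-a)/2<1/4$. Let $T_1\le\infty$ be the first time $t\ge T$ with $w_t\le\sqrt{\sigma_t}\log t$.

*Phase I: $T\le t\le T_1$.* We claim
$$\ell_t\le t^{-\zeta}w_t,\qquad-Cw_t^{1+\zeta}\le H_t\le w_t^{1+\zeta}.\tag{14}$$
This holds at $T$ by (9), with $C$ depending on $\eta$. Assume it at $t<T_1$.

Then $|e_t|=o(w_t^2)$. For small $\eta$, (2) gives $\delta=0$, and (12) gives $\|d\|\le C_*w_t$. Also $w'\ge1/\log\log t$ here, so the steepest constraint in (11) yields $w'd_u\le0.55w_t$. Hence
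$$w_{t+1}\ge(1-0.6\gamma)w_t,\qquad w_{t+1}^{1+\zeta}\ge(1-0.75\gamma)w_t^{1+\zeta}.$$
The bound on $\ell$ propagates by (1), since $\gamma_tt^\zeta+1/t=o(\rho_t)$.

As $w_t\ge t^{-1/4}$, the error in (13) is at most $0.1\gamma w_t^{1+\zeta}$ for small $\eta$. This propagates the upper bound on $H$. For the lower bound, put $R_t=H_t^-/w_t^{1+\zeta}$. If $\alpha>0$, then $R_{t+1}\le\max\{R_t,1\}$. If $\alpha=0$, then $R_{t+1}\le R_t+(1+R_t)O(t^{-2})$. So $R_t$ stays bounded, which proves (14).

*Phase II: the interval of length $\sqrt{\log T_1}$ starting at $T_1$, if $T_1<\infty$.* Here $t=T_1^{1+o(1)}$. We claim
$$\ell_t,\ |H_t|\le t^{-\zeta/10}\sqrt{\sigma_t}.\tag{15}$$
At $T_1$, (14) bounds both quantities by $t^{-\zeta/8+o(1)}\sqrt{\sigma_t}$. As long as (15) holds, (12) and Gronwall's inequality give $w_t,\|d_t\|\le t^{o(1)}\sqrt{\sigma_t}$. Then (1) gives $\ell_t\le t^{-\zeta+o(1)}\sqrt{\sigma_t}$. By (13) and the case $\alpha=0$, we get $|H_t|\le t^{-\zeta/8+o(1)}\sqrt{\sigma_t}$. So (15) holds throughout the phase.

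**5. A lower bound on each step.** For $A\ge0$ define
$$\Phi(A,B)=\frac{B^+}{A+\sqrt{\bar\tau B^+/2}},$$
with value zero if $B\le0$. This function is Lipschitz in $A$, and nondecreasing and $\frac12$-Hölder in $B$.

Suppose $\ell_t=o(s_t)$ and $|H_t|\le\epsilon s_t$. This holds in Phase II. If $T_1=\infty$, it holds at all late times, by (14) and $w_t\to0$. We show
$$d_u\ge\Phi(2\bar kw_t,\ w_t^2-e_t)-C_*\epsilon\big(s_t+\sqrt{|e_t|}\big).\tag{16}$$
We suppress terms $O(t^{-\infty})$, which the last term absorbs.

Step 3 gives $\hat g_j=e-w^2\pm\epsilon^2s^2$ and $\hat A_j=A_j\pm\epsilon s$. We have $\phi\ge\epsilon$ and $|\hat\partial_vf|\le38\epsilon^2$. Also $\alpha\phi\le\|d\|+C_*s$ by (7). Treating the two signs of $d_y$ separately in Lemma 1 gives
$$|d_y|\le|\hat H|+C_*\epsilon\|d\|+\tfrac{\bar\tau}2\|d\|^2 .$$
With (12) and small $\eta$, it follows that
$$|d_v|+|d_y|\le C_*\epsilon\big(s+\sqrt{|e|}\big).$$
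The multipliers $\alpha$ and $\theta\le\alpha+\|d\|$ are small, so $\sum_j\beta_j>0$. Let $g^*,A^*,\tau^*$ be the averages of $\hat g_j,\hat A_j,\tau_{1+j}$ with weights proportional to $\beta_j$.

*If $g^*\le0$:* complementarity gives $g^*+A^*d_u+\frac{\tau^*}2\|d\|^2=\delta\ge0$. Also $\tau^*d_u+A^*\ge0$, by (7) and $\tau^*\sum_j\beta_j\le1$. Completing the square,
$$d_u+|d_v|+|d_y|\ge\frac{\sqrt{(A^*)^2-2\tau^*g^*}-A^*}{\tau^*}\ge\Phi(A^*,-g^*).$$
This implies (16).

*If $g^*>0$:* inequality (2) gives $\delta\le\hat G+C_*\epsilon^2s^2$. The flattest constraint in (11) then yields
$$\tfrac{\underline\tau}2\|d\|^2\le C_*\epsilon^2s^2+2\epsilon s\|d\|,$$
so $\|d\|\le C_*\epsilon s$. Since $w^2-e\le\epsilon^2s^2$, the $\Phi$ term in (16) is at most $C_*\epsilon s$. So (16) holds again.

**6. The iterate crosses $S$.** Take a window of Lemma 4 on which (16) holds. Let $\Delta$ be its length, let $q,w,\sigma,s$ be the values at its start, and let primes denote values at its end. By (12), $w_t$ changes by $o(s)$ within it. Lemma 4 and the continuity properties of $\Phi$ give
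$$q'\le q-\Delta\big[\mathbb E\,\Phi(2\bar kw,\ w^2-\sigma Z)-C_*\epsilon s\big].$$

The expectation has two lower bounds. By symmetry, $\min\{(w^2-\sigma Z)^+,2w^2\}$ has mean $w^2$, so the expectation is at least $w/(2\bar k+\sqrt{\bar\tau})$. Restricting to $Z\le-1$ shows that it is at least $s/C_*$. Combine these bounds with weights $1-\vartheta$ and $\vartheta$. For small $\epsilon$ and some $c_1>0$,
$$q'\le q-\Delta\Big[\frac{(1-\vartheta)w}{2\bar k+\sqrt{\bar\tau}}+c_1s\Big].$$

Put $X=q/\sqrt\sigma$. If $b=1$, then $w=kq^+$, and $\log\sqrt\sigma$ falls by $(a/(4c)+o(1))\Delta$, so (6) applies. If $b<1$, then $s\ge q^+/\log\log t$, and $\log\sqrt\sigma$ falls by $O(t^{b-1})\Delta$. In both cases, for some $c_2>0$,
$$X'\le X-\frac{c_2\,\Delta\,(1+X^+)}{\log\log t}.$$

Since $\sum\gamma_t/\log\log t=\infty$, $X$ cannot stay positive forever, so $T_1<\infty$. At the first full window of Phase II, $X\le\log^2T_1$. It falls to $-1$ within length $O((\log\log T_1)^2)$, which is shorter than the phase. So $q_{T_2}\le-\sqrt{\sigma_{T_2}}$ at some time $T_2$ in Phase II.

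**7. The iterate cannot return.** At $T_2$ we have $\tilde A_j=O(\ell_{T_2})$, because $A_j$ vanishes for $q\le0$. While $q_t\le0$, each step multiplies $\tilde A_j$ by $1-\rho_t$. By (7) and the summation used for (8), the total later leftward movement is at most
$$C\kappa_{T_2}\ell_{T_2}+O(T_2^{-\infty})<\tfrac12\sqrt{\sigma_{T_2}} .$$
Hence $q_t\le-\frac12\sqrt{\sigma_{T_2}}$ for all $t\ge T_2$. This contradicts $\operatorname{dist}(x_t,S)\to0$. ∎

## D Extension

The method of Liu et al. (2019) has no variable $y$. Take their structured surrogate (their Equation (12)) with zero convex component. An objective update then minimizes $\hat\nabla f^\top d+\frac{\tau_0}2\|d\|^2$ under the surrogate constraints for the $g_j$. A feasible update minimizes the largest of those surrogates.

**Theorem 3** (Almost sure failure of the original method). *Let Assumption 2 hold with $b<1$, and let $\gamma_t\le\rho_t$ for all $t$. Run this method on the $C^2$ instance of Section 5 from $x_0=(1/2,0)$. Almost surely, some limit point is strictly feasible and not stationary.*

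*Proof.* Lemma 1 holds with multipliers $\alpha$ for $f$ and $\beta_1$ for $g_1$, where $\alpha\delta=0$ and $\delta\le\hat G^+$. Lemmas 2 and 3 hold with $\Psi_t=G(x_t)$. Follow Section C.2 with $H=d_y=0$. Step 2 excludes the origin, because $\kappa_0\le1$ and $\epsilon$ is small.

The small start and the entry from the left served only to make the times large and to initialize the bounds on $H$ and $\ell$. Now we may take for $T_0$ any late time after which the run stays in $\mathcal N$. It remains to find arbitrarily late times $T$ with
$$\ell_T\le T^{-\zeta}\max\{w_T,\sqrt{\sigma_T}\}.$$

Suppose there are none. The surrogate constraint gives $\|d_t\|\le C(s_t+\ell_t+\sqrt{|e_t|})$, so $\|d_t\|\le Ct^\zeta\ell_t\log t$ for large $t$. Then (1) gives $\ell_{t+1}\le(1-\rho_{t+1}/4)\ell_t$, and hence $\ell_t=O(t^{-\infty})$. This contradicts $\ell_t>t^{-\zeta}\sqrt{\sigma_t}$.

Steps 4–7 apply from such a time $T$, with Phase I possibly empty. Since $p<1$ was arbitrary, the conclusion holds almost surely. ∎

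This instance satisfies Assumption 1 of Liu et al. The sequences $\rho_t=(t+1)^{-0.6}$ and $\gamma_t=c(t+1)^{-0.9}$ satisfy their step-size conditions for every $c\in(0,1]$, and a strictly feasible limit point satisfies their Slater condition. Theorem 3 therefore contradicts their Theorem 1 as stated, for arbitrarily small initial step sizes.
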